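# A CHANGING MEMORY NEED NOT PREVENT CONVERGENCE: FINITE-TIME BOUNDS FOR PAIN-PPO WITHOUT REGULARIZER VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy can approach stationarity while its regularizer keeps changing. PAIN-PPO modifies a policy gradient through a correction with relative cap $\rho$ and a veto of strength at most $q$. Its known finite-time bound contains the cumulative variation of an adaptive regularizer and a variance term that does not shrink with the step size. We give stronger guarantees for the unmodified update. When $q+\rho\le1$, the variation term can be deleted for every memory sequence. When $q+\rho<1$, we bound the gradient of the return itself and determine the exact worst-case variance floor. Above this threshold, we determine the exact worst-case limit of the update residual under exact gradients, and it is positive. We then show that, under an error bound on the stored constraints, a sufficiently strong correction reaches stationarity of the constrained problem with no variance floor. Reweighting and deleting constraints are free, and only tightening of the feasible set is charged. Without tightening, the squared stationarity error and the distance to feasibility are both $O(T^{-1/2})$ at any fixed batch size. This holds even on instances where the earlier bound stays above a positive constant.

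## 1 INTRODUCTION

An agent that stores corrections changes its own training objective as it learns. PAIN-PPO (Anonymous, 2026) turns verified corrections into one-sided constraints and uses their gradient to modify each policy step. Theorem 1 of that paper bounds the mean squared residual of the update by

$$
\frac{4(\Delta_0+\mathcal V_T)}{S_T}+2\big[1+(1+\rho)^2\big]\bar v_T. \tag{1}
$$

Here $S_T$ is the sum of the step sizes, $\Delta_0$ is an initial gap, $\bar v_T$ bounds the mean squared gradient error, and $\mathcal V_T$ adds up the increases of the adaptive regularizer. Remark 2 of the same paper records the limits of this result. It does not control the gradient of the return, it needs $\bar v_T\to0$, and it needs $\mathcal V_T=o(S_T)$, which periodic refresh does not guarantee.

Earlier analyses of modified gradients fall into three groups (Appendix A). Relative-error analyses treat the modification as a perturbation smaller than the gradient (Ajalloeian & Stich, 2020; Liu et al., 2021). Dynamic-barrier analyses let a fixed second objective take priority (Gong et al., 2021; Cao et al., 2025), and their stochastic versions use growing batches (Ahmadi et al., 2026; Cortild et al., 2026). Moreau-envelope analyses cover methods designed for a fixed feasible set (Davis et al., 2025; Huang & Lin, 2023; Deng et al., 2026). To our knowledge, (1) is the only finite-time bound for the capped update with a changing memory.

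Two features of the update make it hard to analyze. First, its multiplier depends on the current batch and memory weights, so the regularizer can vary at every step even when the constraints stay the same. Second, the cap and the veto are nonlinear in the sampled gradient, so they turn zero-mean noise into drift.

We handle both by using potentials that do not contain the multiplier. For a weak correction, the potential is the return. For a strong correction, it is a Moreau envelope that depends on the memory only through its feasible set. In the second case, reweighting and noise-induced drift act along the normals of violated constraints, and the envelope absorbs them.

Theorem 1 below bounds the residual in (1) for arbitrary memories and all parameter values, with no variation term. Theorem 2 proves retention and constrained stationarity with no variance floor. Proposition 3 shows that the threshold and the limiting constants of Theorem 1 are exact. Proposition 4 shows that the change of stationarity measure in Theorem 2 is necessary.

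## 2 PROBLEM SETTING

### 2.1 Update and Gradient Estimator

Let $f=-J$ be the negative expected return on $\mathbb R^d$. We assume that $\nabla f$ is $L$-Lipschitz, that $\theta_0$ is fixed, and that $\Delta=f(\theta_0)-\inf f<\infty$. This gap is at most the $\Delta_0$ in (1).

At update $t$, the memory supplies a differentiable loss $H_t\ge0$. Write $h_t=\nabla H_t(\theta_t)$ and $u_t=h_t/\|h_t\|$, with $u_t=0$ if $h_t=0$. For correction strength $\alpha>0$ and cap $\rho>0$, Eq. (4) of Anonymous (2026) reads

$$
\begin{aligned}
\mathcal A_t(v)&=v+\Big(q_t[-\langle v,u_t\rangle]_++\min\{\alpha\|h_t\|,\rho\|v\|\}\Big)u_t,\\
\theta_{t+1}&=\theta_t-\eta_td_t,\qquad d_t=\mathcal A_t(\hat g_t).
\end{aligned} \tag{2}
$$

The effective veto $q_t\in[0,1]$ is the nominal veto multiplied by $\|h_t\|^2/(\|h_t\|^2+\epsilon_{\rm num})$, where $\epsilon_{\rm num}\ge0$. Let $q\le1$ be a deterministic upper bound on $q_t$. The step sizes $\eta_t>0$ are deterministic, with $\eta=\max_{t<T}\eta_t$ and $S_T=\sum_{t<T}\eta_t$.

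Let $\mathcal F_t$ be the history before batch $t$. It determines $\theta_t$ and $H_t$. Put

$$
g_t=\nabla f(\theta_t),\qquad e_t=\hat g_t-g_t,\qquad b_t=\mathbb E[e_t\mid\mathcal F_t],\qquad g_t^{\rm PAIN}=\mathcal A_t(g_t),
$$

and assume $\mathbb E\|e_t\|^2<\infty$. For a random sequence $X$, define

$$
\|X\|_T^2=\frac1{S_T}\sum_{t<T}\eta_t\,\mathbb E\|X_t\|^2,
$$

with associated inner product $\langle\cdot,\cdot\rangle_T$. The average variance is $\sigma^2=\|e-b\|_T^2$. In this notation, (1) bounds $\|g^{\rm PAIN}\|_T^2$, and $\bar v_T\ge\|e\|_T^2$.

### 2.2 Feasible Sets and Violation

Theorem 1 needs nothing further. Theorem 2 concerns the feasible sets $\mathcal X_t=\{H_t=0\}$ and uses a measure $\nu_t$ of their violation.

**Assumption 1 (Regular violation).** Each $\mathcal X_t$ is nonempty. There are constants $K\ge1$, $\mu>0$, $\gamma\in(0,1]$, $\kappa\ge0$ and $\mathcal F_t$-measurable, $K$-Lipschitz functions $\nu_t\ge\operatorname{dist}(\cdot,\mathcal X_t)$ that vanish on $\mathcal X_t$. Whenever $\theta_t\notin\mathcal X_t$, there is a vector $n_t$ with $\|n_t\|\ge1$ such that:

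- (i) $\nu_t(y)^2\le\nu_t(\theta_t)^2+2\nu_t(\theta_t)\langle n_t,y-\theta_t\rangle+K^2\|y-\theta_t\|^2$ for all $y$;
- (ii) $\|h_t\|\ge\mu\,\nu_t(\theta_t)$ and $\langle u_t,n_t\rangle\ge\gamma\|n_t\|$;
- (iii) $\langle u_t,y-\theta_t\rangle\le\frac\kappa2\|y-\theta_t\|^2$ for all $y\in\mathcal X_t$.

Proposition 2 derives this assumption for the PAIN memory loss from standard error bounds.

## 3 THEORETICAL ANALYSIS

We treat arbitrary memories first, then constrained stationarity, and finally the instances that delimit both results. All proofs are in Appendix B.

### 3.1 A Finite-Time Bound for Arbitrary Memories

Set

$$
c=1-\tfrac q2,\qquad r=\rho+\tfrac q2,\qquad \omega=c^2-r^2=(1+\rho)(1-q-\rho).
$$

**Proposition 1 (Centered form of the update).** *The map $v\mapsto\mathcal A_t(v)-cv$ is $r$-Lipschitz and vanishes at zero. Consequently $\|\mathcal A_t(v)\|\le(1+\rho)\|v\|$ and*

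$$
\|\mathcal A_t(v)\|^2+\omega\|v\|^2\le2c\,\langle v,\mathcal A_t(v)\rangle. \tag{3}
$$

**Theorem 1 (Finite-time bound without variation).** *Let $\tau=L\eta\le\frac12$. For every memory sequence and all $\alpha,\rho,q$,*

$$
\|g^{\rm PAIN}\|_T\le\sqrt{\frac{2c\Delta/S_T+[-\omega]_+\|\hat g\|_T^2}{1-\tau}}+(1+\rho+4\tau)\|e\|_T. \tag{4}
$$

*If $q+\rho<1$, then also*

$$
\|g\|_T\le\|b\|_T+\sqrt{\frac{2c\Delta/S_T+2\|b\|_T^2+(r^2+2\tau)\sigma^2}{\omega}}. \tag{5}
$$

**Corollary 1 (Deleting the variation term).** *If $q+\rho\le1$ and $L\eta\le1/25$, then for every memory sequence*

$$
\|g^{\rm PAIN}\|_T^2\le\frac{4\Delta}{S_T}+2\big[1+(1+\rho)^2\big]\bar v_T.
$$

Unlike (1), these results need neither bounded sampled gradients nor Lipschitz memory gradients. Their step-size condition involves only the smoothness of $f$.

The cap $\rho=0.05$ is used in the sepsis and maze training runs of Anonymous (2026). At this value, (5) applies whenever $q<0.95$. With unbiased gradients and the veto off, it gives a small-step floor of about $0.0025\sigma^2$ for $\|\nabla J\|^2$, whereas (1) gives about $4.2\sigma^2$ for the squared residual.

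For fixed $q+\rho<1$ and unbiased samples of bounded variance, $O(\epsilon^{-2})$ updates with batches of size $O(\epsilon^{-2})$ give $\|g\|_T\le\epsilon$. This is the optimal sample order for general smooth stochastic problems (Arjevani et al., 2023). If also $J^\star-J\le C\|\nabla J\|$, the average expected suboptimality is at most $C\epsilon$, whatever the memory contains.

### 3.2 Constrained Stationarity with No Variance Floor

Above the threshold, the memory can hold the policy at a point where $\nabla J\ne0$. The relevant problem is then to minimize $f$ over $\mathcal X_t$.

The PAIN memory loss has the form $H_t=\sum_ja_{t,j}[\psi_{t,j}]_+^2$, with $a_{t,j}\ge0$ and $\sum_ja_{t,j}\le1$. Suppose that $\mathcal X_t\neq\varnothing$, that $\|\nabla\psi_{t,j}\|\le C_1$, and that each $\psi_{t,j}+\frac{C_2}2\|\cdot\|^2$ is convex. The last condition holds when $\nabla\psi_{t,j}$ is $C_2$-Lipschitz. For convex constraints it holds with $C_2=0$.

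**Proposition 2 (Error bounds give regular violation).** *Let $\zeta>0$. Assumption 1 holds in either of the following cases.*

*(A) At each iterate, $\sqrt{H_t}\ge\zeta\operatorname{dist}(\cdot,\mathcal X_t)$ and $C_2\operatorname{dist}(\cdot,\mathcal X_t)\le\zeta$. One may take*

$$
\nu_t=\operatorname{dist}(\cdot,\mathcal X_t),\quad K=1,\quad\mu=\zeta^2,\quad\gamma=\frac{\zeta}{2C_1},\quad\kappa=\frac{2C_2}\zeta.
$$

*(B) Each $H_t$ is $L_H$-smooth and satisfies $\|\nabla H_t\|\ge2\zeta\sqrt{H_t}$ on $\mathbb R^d$. One may take*

$$
\nu_t=\frac{\sqrt{H_t}}\zeta,\quad K=\max\Big\{1,\frac{\sqrt{L_H/2}}\zeta\Big\},\quad\mu=2\zeta^2,\quad\gamma=1,\quad\kappa=\frac{C_2}\zeta.
$$

For example, (A) holds for a fixed, consistent, finite family of affine constraints whose weights are bounded away from zero (Hoffman, 1952).

Assume now that $\|\hat g_t\|\le G$ and $\sup\|\nabla f\|\le G$, and put $B=(1+\rho)G$. Let $q_-\in[0,1]$ be a lower bound on $q_t$ at the updates where $\alpha\|h_t\|\ge\rho G$. The choice $q_-=0$ is always valid. We require the correction to dominate, in the sense that

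$$
m:=\min\Big\{1,\ \rho\gamma-\sqrt{1-\gamma^2q_-(2-q_-)}\Big\}>0. \tag{6}
$$

For $\gamma=1$, this is exactly $q_-+\rho>1$. Fix a positive $\Lambda\ge2(L+\kappa B)$ and a tolerance $\delta$ with

$$
2\delta_\star\le\delta\le\frac G{3\Lambda},\qquad
\delta_\star=\frac{\rho G}{\alpha\mu}+\frac{2K^2(1+\rho)^2G\,\eta}m. \tag{7}
$$

The algorithm uses neither $\Lambda$ nor $\delta$.

Let $\hat\theta_t$ be an $\mathcal F_t$-measurable minimizer of $f(y)+\frac\Lambda2\|y-\theta_t\|^2$ over $y\in\mathcal X_t$. The stationarity error is

$$
\varepsilon_t=\begin{cases}\Lambda\|\theta_t-\hat\theta_t\|,&\nu_t(\theta_t)\le\delta,\\ \|\nabla f(\theta_t)\|,&\nu_t(\theta_t)>\delta.\end{cases}
$$

The first case is the usual Moreau measure. It places $\theta_t$ within $\varepsilon_t/\Lambda$ of a feasible point at which $-\nabla f$ is within $\varepsilon_t$ of the normal cone. The second case cannot be omitted. With exact gradients, the relative cap makes every stationary point of $f$ a fixed point, including the infeasible ones.

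The cost of memory changes is $\mathcal W_T=\mathbb E\sum_{t<T}w_t$, where $w_0=\nu_0(\theta_0)$ and, for $t\ge1$,

$$
\begin{aligned}
w_t=\max\Big\{&0,\ \ \nu_t(\theta_t)-\max\{\nu_{t-1}(\theta_t),\delta/2\},\\
&\sup_{\|y-\theta_t\|\le5G/\Lambda}\big[\operatorname{dist}(y,\mathcal X_t)-\operatorname{dist}(y,\mathcal X_{t-1})\big]\Big\}.
\end{aligned}
$$

In case (A), $w_t\le\sup_{y\in\mathcal X_{t-1}}\operatorname{dist}(y,\mathcal X_t)$. An admission or revision therefore costs at most the distance by which it moves the feasible set inward. Reweighting, deletion, and changes of the veto cost nothing.

**Theorem 2 (Retention and constrained stationarity).** *Suppose that Assumption 1, the bounds by $G$, and conditions (6) and (7) hold. Then, on every sample path,*

$$
\sum_{t<T}\eta_t\|\hat g_t\|\,\mathbf 1\{\nu_t(\theta_t)>\delta\}\le\frac2m\sum_{t<T}w_t. \tag{8}
$$

*Moreover,*

$$
\|\varepsilon\|_T^2\le\frac{8\Delta+116\,B\,\mathcal W_T/m}{S_T}+33\Lambda G\delta+16\|b\|_T^2. \tag{9}
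$$

Of the gradient error, only the bias appears in (9). With $\delta=2\delta_\star$, the middle term is $O(\eta+1/\alpha)$. Increasing $\alpha$ improves this term without restricting the step size, whereas the smoothness constant supplied for (1) grows linearly in $\alpha$.

**Corollary 2 (Fixed batches and changing weights).** *Let the estimator be unbiased, let the bounds by $G$ hold, and let $\theta_0\in\mathcal X_0$. Take $\eta_t\equiv\eta=\Theta(T^{-1/2})$ and $\alpha=\Omega(\sqrt T)$, with all other constants fixed. For large $T$, there is $\delta=O(T^{-1/2})$ such that*

$$
\|\varepsilon\|_T^2=O(T^{-1/2})
$$

*in each of the following cases.*

*(a) (Arbitrary reweighting.) The sets satisfy $\mathcal X_{t-1}\subseteq\mathcal X_t$, the bound $\sqrt{H_t}\ge\zeta\operatorname{dist}(\cdot,\mathcal X_t)$ holds within a fixed distance of $\mathcal X_t$, and $\rho>2C_1/\zeta$. Subject to this, the weights and the veto may change arbitrarily at every update. Every iterate satisfies $\operatorname{dist}(\theta_t,\mathcal X_t)\le\delta$.*

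*(b) (Periodic refresh, down to the threshold.) The set $\mathcal X_t$ is fixed, Proposition 2(B) applies, $q_-+\rho>1$, and $\mathbb E[\|\hat g_t\|\mid\mathcal F_t]\ge g_{\min}>0$. The loss $H_t$ changes only every $U\ge U_0\log T$ updates, where $U_0$ is a sufficiently large constant. With probability at least $1-T^{-2}$, every iterate satisfies $\nu_t(\theta_t)\le\delta$.*

### 3.3 Sharpness and a Reweighting Separation

Every instance below is one-dimensional and stores one affine constraint at a time.

**Proposition 3 (Exact threshold and floors).** *For all sufficiently small step sizes, the following hold.*

*(a) If $q+\rho<1$, there is an unbiased instance with $\|g\|_T^2\ge r^2\sigma^2/\omega$ for every $T$.*

*(b) If $q+\rho\ge1$, there is an instance with exact gradients and frozen memory on which $\|g_t\|=1$ for all $t$.*

*(c) If $q+\rho>1$, there is an instance with exact gradients and $\|g_t\|=1$ on which $\|g^{\rm PAIN}\|_T^2\to-\omega$ as $S_T\to\infty$.*

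*(d) There is an instance with $\|g^{\rm PAIN}\|_T=(1+\rho)\|e\|_T>0$ for every $T$.*

Thus, as $\tau\to0$ and $S_T\to\infty$, none of the coefficients $r^2/\omega$, $[-\omega]_+$, and $1+\rho$ in Theorem 1 can be reduced.

**Proposition 4 (Reweighting and tightening).** *Take exact gradients, $\rho=2$, $q=0$, a constant step $\eta=1/N$ with $N$ a large integer, and $\alpha=1/(4\eta)$.*

*(a) There is a fixed constraint with alternating weights for which $\mathcal W_T=0$ and Theorem 2 gives $\|\varepsilon\|_T^2=O(1/S_T+\eta)$. On the same run, for every even $T$,*

$$
\|g^{\rm PAIN}\|_T^2\ge\frac1{32},\qquad \mathcal V_T\ge\frac{S_T}{128}-\Delta_0.
$$

*(b) There is a moving constraint satisfying the hypotheses of Theorem 2, with $\delta=O(\eta)$, for which $\varepsilon_t=1$ for all $t$ and $\mathcal W_T\le2S_T$ at the end of each cycle.*

By (a), no analysis can make the update residual vanish under reweighting, even when the policy stays within $O(\eta)$ of a constrained stationary point. By (b), the charge for tightening cannot be deleted from (9).

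## 4 CONCLUSION

The sum of the cap and the veto determines what PAIN-PPO optimizes. Below one, the update descends on the return under any memory, up to an exactly known variance floor. Above one, and with a regular memory, it behaves like a projected stochastic gradient method on the stored constraints. Neither conclusion requires the regularizer to settle.

Like (1), these results concern plain gradient steps and do not cover Adam. Theorem 2 needs Assumption 1 and the margin (6), and arbitrary reweighting requires the larger cap of Corollary 2(a). If $q+\rho>1$ and these conditions fail, only (4) applies, and (1) can be smaller on runs with little variation.

## REFERENCES

P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.

M. M. Ahmadi, J. Cao, A. Mokhtari, and E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.

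A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. Bad outcomes need not mean bad actions: Counterfactually verified pain memory for policy optimization. arXiv:2612.32292, 2026.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.

A. Chaudhry, M. Ranzato, M. Rohrbach, and M. Elhoseiny. Efficient lifelong learning with A-GEM. *ICLR*, 2019.

D. Cortild, M. Staudigl, J. Peypouquet, and C. Cartis. Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption. arXiv:2609.06580, 2026.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.

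D. Davis, D. Drusvyatskiy, and Z. Shi. Stochastic optimization over proximally smooth sets. *SIAM Journal on Optimization*, 35(1):157–179, 2025.

Y. Deng, M. M. Kalan, E. J. Neugut, and M. Mahdavi. Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099, 2026.

C. Gong, X. Liu, and Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach. *NeurIPS*, 2021.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

Y. Huang and Q. Lin. Oracle complexity of single-loop switching subgradient methods for non-smooth weakly convex functional constrained optimization. *NeurIPS*, 2023.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

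A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

B. Liu, X. Liu, X. Jin, P. Stone, and Q. Liu. Conflict-averse gradient descent for multi-task learning. *NeurIPS*, 2021.

W. Liu and Y. Xu. A SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization. arXiv:2501.19214, 2025.

J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26:347–374, 1977.

H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.

P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn. Gradient surgery for multi-task learning. *NeurIPS*, 2020.

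## A RELATED WORK

**Relative gradient errors.** Descent under a relative error smaller than one is classical. Ajalloeian & Stich (2020) give a stochastic treatment, and Vernimmen & Glineur (2025) give a worst-case analysis for convex functions. CAGrad (Liu et al., 2021) keeps its direction in a ball around the average gradient for the same reason. Theorem 1 applies this principle. Its additions are the ball that is tight for the combined cap and veto, and exact limiting constants on both sides of the threshold. Koloskova et al. (2023) establish a related noise floor for clipping. The two-point law in Proposition 3(a) is the extremal law of Scarf (1958). The norm bound in Proposition 1 already appears in Anonymous (2026).

**Projection and barrier methods.** The veto is a partial version of the projections in A-GEM and PCGrad (Chaudhry et al., 2019; Yu et al., 2020). With a full veto and no cap, (2) is close to dynamic barrier descent (Gong et al., 2021; Cao et al., 2025). Cortild et al. (2026) reach gradient-norm accuracy $\epsilon$ for a stochastic version using $O(\epsilon^{-8})$ upper-level samples. They assume no error bound and allow a noisy second gradient, so their result is not directly comparable with the $O(\epsilon^{-4})$ of Corollary 2.

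**Constrained stochastic optimization.** The envelope argument comes from Davis & Drusvyatskiy (2019), and Davis et al. (2025) extend it to nonconvex sets. Keeping iterates near the feasible set without projection also underlies landing and switching methods (Ablin & Peyré, 2022; Huang & Lin, 2023). Liu & Xu (2025) and Deng et al. (2026) use proximal points of exact penalties, as we do in Lemma 2. The latter obtain $\tilde O(\epsilon^{-4})$ with a two-loop method for one fixed constraint and a possibly nonsmooth objective. The exponent four is therefore known for fixed constraints. Theorem 2 obtains it for an update whose multiplier depends on the sample and whose constraint weights may be adversarial, and it also allows the feasible set to move. Charging only inward motion of a set is an idea from sweeping processes (Moreau, 1977).

## B PROOFS

### B.1 Proofs for Arbitrary Memories

*Proof of Proposition 1.* Write

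$$
\mathcal A_t(v)-cv=\Big(\tfrac q2v+q_t[-\langle v,u_t\rangle]_+u_t\Big)+\min\{\alpha\|h_t\|,\rho\|v\|\}u_t.
$$

The first map multiplies the component orthogonal to $u_t$ by $q/2$. Along $u_t$, it is continuous and piecewise linear with slopes $q/2$ and $q/2-q_t$, both in $[-q/2,q/2]$. It is therefore $q/2$-Lipschitz. The second map is $\rho$-Lipschitz, and both vanish at zero.

Hence $\|\mathcal A_t(v)-cv\|\le r\|v\|$. The norm bound follows from $c+r=1+\rho$, and squaring gives (3). ∎

*Proof of Theorem 1.* The norm bound and the Lipschitz continuity of $\nabla f$ show inductively that all sequences are square integrable. Smoothness gives

$$
f(\theta_{t+1})\le f(\theta_t)-\eta_t\langle g_t,d_t\rangle+\tfrac\tau2\eta_t\|d_t\|^2.
$$

Summing yields $\langle g,d\rangle_T\le\Delta/S_T+\frac\tau2\|d\|_T^2$. Apply (3) with $v=\hat g_t=g_t+e_t$ to obtain

$$
(1-c\tau)\|d\|_T^2-2c\langle e,d\rangle_T+\omega\|\hat g\|_T^2\le\frac{2c\Delta}{S_T}.
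$$

Let $k=(1-c\tau)^{-1}$, so that $k\le(1-\tau)^{-1}\le2$ and $k-1\le2\tau$. Completing the square gives

$$
k^{-1}\|d-kce\|_T^2+\omega\|\hat g\|_T^2\le\frac{2c\Delta}{S_T}+kc^2\|e\|_T^2. \tag{10}
$$

In particular,

$$
\|d-kce\|_T\le\sqrt{k\big(2c\Delta/S_T+[-\omega]_+\|\hat g\|_T^2\big)}+kc\|e\|_T.
$$

Proposition 1, applied to $g_t$ and $\hat g_t$, gives $\|g_t^{\rm PAIN}-d_t+ce_t\|\le r\|e_t\|$. Therefore

$$
\|g^{\rm PAIN}\|_T\le\|d-kce\|_T+\big(r+(k-1)c\big)\|e\|_T.
$$

The total coefficient of $\|e\|_T$ is $c+r+2(k-1)c\le1+\rho+4\tau$. This proves (4).

Now let $\omega>0$. Conditioning on $\mathcal F_t$ gives

$$
\|\hat g\|_T^2=\|g+b\|_T^2+\sigma^2,\qquad\|e\|_T^2=\|b\|_T^2+\sigma^2.
$$

Dropping the first term of (10), we obtain

$$
\omega\|g+b\|_T^2\le\frac{2c\Delta}{S_T}+kc^2\|b\|_T^2+(kc^2-\omega)\sigma^2.
$$

Here $kc^2\le2$ and $kc^2-\omega=r^2+(k-1)c^2\le r^2+2\tau$. The triangle inequality gives (5). ∎

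*Proof of Corollary 1.* We have $[-\omega]_+=0$. Apply $(x+y)^2\le\frac{48}{25}x^2+\frac{48}{23}y^2$ to (4). The first term is at most $4\Delta/S_T$. For the second, the function

$$
\tfrac{48}{23}\big(\tfrac{29}{25}+\rho\big)^2-2-2(1+\rho)^2
$$

is convex in $\rho$ and negative at $0$ and $1$, so it is negative on $[0,1]$. ∎

### B.2 Proofs for Constrained Stationarity

*Proof of Proposition 2.* Drop the index $t$, take $\theta\notin\mathcal X$, and write $H=H(\theta)$. For $y\in\mathcal X$ and $a_j>0$,

$$
0\ge\psi_j(y)\ge\psi_j(\theta)+\langle\nabla\psi_j(\theta),y-\theta\rangle-\tfrac{C_2}2\|y-\theta\|^2.
$$

Multiply by $2a_j[\psi_j(\theta)]_+$ and sum. Since $\sum_ja_j[\psi_j(\theta)]_+\le\sqrt H$, we obtain

$$
\langle h,y-\theta\rangle\le-2H+C_2\sqrt H\,\|y-\theta\|^2,\qquad\|h\|\le2C_1\sqrt H. \tag{11}
$$

(A) Let $p$ be a nearest point of $\mathcal X$, and put $D=\|\theta-p\|$ and $n=(\theta-p)/D$. Expanding $\operatorname{dist}(y,\mathcal X)^2\le\|y-p\|^2$ gives (i). Taking $y=p$ in (11) gives

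$$
\|h\|\ge\langle h,n\rangle\ge\sqrt H\big(2\sqrt H/D-C_2D\big)\ge\zeta\sqrt H\ge\zeta^2D.
$$

Together with $\|h\|\le2C_1\sqrt H$, this proves (ii). For (iii), drop the term $-2H$ in (11) and divide by $\|h\|\ge\zeta\sqrt H$.

(B) Take $n=\nabla\nu(\theta)=h/(2\zeta\sqrt H)$, which has norm at least one. Condition (i) follows from the smoothness inequality for $H$, divided by $\zeta^2$. Condition (ii) is immediate. Condition (iii) follows from (11) and $\|h\|\ge2\zeta\sqrt H$.

A nonnegative $L_H$-smooth function satisfies $\|\nabla H\|^2\le2L_HH$. Thus $\|\nabla\nu\|\le K$ off $\mathcal X$, and $\nu$ is $K$-Lipschitz.

For $\nu\ge\operatorname{dist}(\cdot,\mathcal X)$ we use the standard flow argument (Karimi et al., 2016). Along $\dot x=-\nabla H(x)$, the value $H$ decays exponentially, and $\frac d{ds}\nu(x)\le-\|\dot x\|$ off $\mathcal X$. The flow therefore has length at most its initial value of $\nu$ and converges to a point of $\mathcal X$. ∎

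The proof of Theorem 2 rests on two lemmas. The first uses Assumption 1 only at the current update.

**Lemma 1 (One-step retention).** *On every sample path,*

$$
\nu_t(\theta_{t+1})\le\max\Big\{\delta_\star,\ \nu_t(\theta_t)-\tfrac m2\eta_t\|\hat g_t\|\Big\}.
$$

*Proof.* Write $\nu=\nu_t(\theta_t)$. If $\nu\le\delta_\star-K\eta B$, the claim follows from $\|d_t\|\le B$ and Lipschitz continuity. Otherwise, since $K\ge1\ge m$,

$$
\nu\ge\frac{\rho G}{\alpha\mu}+\frac{K^2(1+\rho)^2G\eta}m. \tag{12}
$$

By (ii), $\alpha\|h_t\|\ge\rho G$. The cap is therefore active, and $q_t\ge q_-$.

Let $n=n_t/\|n_t\|$ and $s=\langle u_t,n\rangle\ge\gamma$. Using $[-x]_+\ge-x$,

$$
\langle n,d_t\rangle\ge\langle n-q_tsu_t,\hat g_t\rangle+\rho s\|\hat g_t\|
\ge\Big(\rho s-\sqrt{1-s^2q_t(2-q_t)}\Big)\|\hat g_t\|.
$$

The bracket is nondecreasing in $s$ and in $q_t$, so $\langle n_t,d_t\rangle\ge m\|\hat g_t\|$. Condition (i) and (12) now give

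$$
\nu_t(\theta_{t+1})^2\le\nu^2-2\nu m\eta_t\|\hat g_t\|+K^2\eta_t^2(1+\rho)^2G\|\hat g_t\|
\le\nu^2-\nu m\eta_t\|\hat g_t\|.
$$

The last expression is at most $(\nu-\frac m2\eta_t\|\hat g_t\|)^2$, and the base of this square is positive by (12). ∎

Define

$$
F_t=f+4G\operatorname{dist}(\cdot,\mathcal X_t),\qquad
\phi_t(x)=\min_y\Big\{F_t(y)+\tfrac\Lambda2\|y-x\|^2\Big\}.
$$

**Lemma 2 (Envelope of the exact penalty).** *The function $\phi_t$ is $5G$-Lipschitz and satisfies $\inf f\le\phi_t\le F_t$. For $t\ge1$,*

$$
\phi_t(\theta_t)\le\phi_{t-1}(\theta_t)+4Gw_t.
$$

*If $\nu_t(\theta_t)\le\delta$, then $\hat\theta_t$ attains the minimum defining $\phi_t(\theta_t)$.*

*Proof.* The function $F_t$ is $5G$-Lipschitz, and substituting $y=x+v$ shows the same for $\phi_t$. The two bounds on $\phi_t$ are immediate.

Let $y$ be a minimizer and $z=\|y-x\|$. Moving $y$ slightly toward $x$ shows that $\Lambda z\le5G$. The minimizer for $\phi_{t-1}(\theta_t)$ thus lies in the ball that defines $w_t$. Using it as a candidate for $\phi_t(\theta_t)$ proves the displayed inequality.

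Finally, let $\operatorname{dist}(x,\mathcal X_t)\le G/(3\Lambda)$ and suppose that a minimizer $y$ is infeasible. Moving $y$ a small distance $s$ toward a nearest feasible point changes the objective by at most $(G-4G+\Lambda z)s+\Lambda s^2/2$. Hence $z\ge3G/\Lambda$. Comparing $y$ with the candidate $x$ then gives

$$
\frac{3G^2}{2\Lambda}\le\frac\Lambda2z^2-Gz\le4G\operatorname{dist}(x,\mathcal X_t)\le\frac{4G^2}{3\Lambda},
$$

which is impossible. Every minimizer is therefore feasible, so the penalized and constrained minima coincide. ∎

*Proof of Theorem 2.* Let $I_t=\mathbf 1\{\nu_t(\theta_t)\le\delta\}$, which is $\mathcal F_t$-measurable.

**Retention.** Put $P_t=\max\{\nu_t(\theta_t),\delta/2\}$ and $P_t'=\max\{\nu_t(\theta_{t+1}),\delta/2\}$. Since $\frac m2\eta G\le\delta_\star\le\delta/2$, Lemma 1 gives

$$
P_t'\le P_t-\tfrac m2\eta_t\|\hat g_t\|(1-I_t).
$$

Also $P_0\le\delta/2+w_0$, $P_t\le P_{t-1}'+w_t$, and $P_{T-1}'\ge\delta/2$. Summing proves (8).

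**Updates with $I_t=1$.** Let $v=\theta_t-\hat\theta_t$, so that $\varepsilon_t=\Lambda\|v\|$. Lemma 2 gives

$$
f(\hat\theta_t)+\tfrac\Lambda2\|v\|^2=\phi_t(\theta_t)\le f(\theta_t)+4G\delta.
$$

By smoothness,

$$
\langle g_t,v\rangle\ge f(\theta_t)-f(\hat\theta_t)-\tfrac L2\|v\|^2\ge\tfrac{\Lambda-L}2\|v\|^2-4G\delta.
$$

By (2), $d_t=g_t+e_t+M_tu_t$ with $0\le M_t\le B$. Condition (iii) gives

$$
M_t\langle u_t,v\rangle\ge-\tfrac{\kappa B}2\|v\|^2.
$$

This also holds when $\theta_t\in\mathcal X_t$, because then $u_t=0$. The inequality is pathwise, so it holds however $M_t$ depends on the sample. Since $\Lambda\ge2(L+\kappa B)$,

$$
\Lambda\langle d_t,v\rangle\ge\tfrac14\varepsilon_t^2-4\Lambda G\delta+\langle e_t,\Lambda v\rangle.
$$

Using $\hat\theta_t$ as a candidate for $\phi_t(\theta_{t+1})$ gives

$$
\phi_t(\theta_{t+1})\le\phi_t(\theta_t)-\eta_t\Lambda\langle d_t,v\rangle+\tfrac\Lambda2\eta_t^2B^2.
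$$

Condition (7) implies $\eta B^2\le G\delta/4$. The vector $v$ is $\mathcal F_t$-measurable, and $|\langle b_t,\Lambda v\rangle|\le\varepsilon_t^2/8+2\|b_t\|^2$. Therefore

$$
\mathbb E[\phi_t(\theta_{t+1})\mid\mathcal F_t]\le\phi_t(\theta_t)-\frac{\eta_t}8\Big(\varepsilon_t^2-33\Lambda G\delta-16\|b_t\|^2\Big). \tag{13}
$$

**Updates with $I_t=0$.** Lipschitz continuity of $\phi_t$ gives

$$
\phi_t(\theta_{t+1})\le\phi_t(\theta_t)+5B\eta_t\|\hat g_t\|. \tag{14}
$$

Since $g_t=\mathbb E[\hat g_t\mid\mathcal F_t]-b_t$, we also have

$$
\varepsilon_t^2\le2G\,\mathbb E[\|\hat g_t\|\mid\mathcal F_t]+2\|b_t\|^2. \tag{15}
$$

**Summation.** We may assume $\mathcal W_T<\infty$. Telescope (13) and (14), using Lemma 2, inequality (8), and $\phi_0(\theta_0)\le f(\theta_0)+4Gw_0$. This gives

$$
\sum_{t<T}\eta_t\mathbb E[I_t\varepsilon_t^2]\le8\Delta+\Big(32G+\frac{80B}m\Big)\mathcal W_T+33\Lambda G\delta S_T+16\sum_{t<T}\eta_t\mathbb E\big[I_t\|b_t\|^2\big].
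$$

Inequalities (8) and (15) give

$$
\sum_{t<T}\eta_t\mathbb E[(1-I_t)\varepsilon_t^2]\le\frac{4G}m\mathcal W_T+2\sum_{t<T}\eta_t\mathbb E\big[(1-I_t)\|b_t\|^2\big].
$$

Add the two bounds, use $G\le B$ and $m\le1$, and divide by $S_T$. ∎

*Proof of Corollary 2.* In both cases $m>0$ is a constant and $\delta_\star=O(\eta)$.

(a) Use the constants of Proposition 2(A), with $q_-=0$. We show by induction that $\operatorname{dist}(\theta_t,\mathcal X_t)\le\delta_\star$. For large $T$, this bound puts $\theta_t$ in the region where both hypotheses of Proposition 2(A) hold. Lemma 1 and $\mathcal X_t\subseteq\mathcal X_{t+1}$ then give the bound at $t+1$. Thus Assumption 1 holds along the whole run, and $\mathcal W_T=0$. Apply (9) with $\delta=2\delta_\star$.

(b) Take $\delta=2K\delta_\star$. Choose $U_0$ so that

$$
m\eta Ug_{\min}/4\ge K\delta_\star,\qquad \exp\big(-Ug_{\min}^2/(2G^2)\big)\le T^{-3}.
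$$

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-T^{-2}$ every completed period satisfies $\sum\|\hat g_t\|\ge Ug_{\min}/2$.

On this event, Lemma 1 shows that a period starting with violation at most $K\delta_\star$ never exceeds that level and ends with violation at most $\delta_\star$. At a refresh, $\nu_t\le K\operatorname{dist}(\cdot,\mathcal X_t)\le K\nu_{t-1}$, so the next period again starts at or below $K\delta_\star$. Hence $\nu_t(\theta_t)\le\delta/2$ and $w_t=0$ throughout.

On the complementary event, $w_t\le K\|\theta_t-\theta_0\|\le KB\eta T$. It follows that $\mathcal W_T\le KB\eta$, and (9) gives the claim. ∎

### B.3 Proofs of Sharpness and Separation

Write $x_t$ for the scalar iterate. The loss $H_t(x)=[R_t+u_t(x-x_t)]_+^2$ realizes either direction $u_t=\pm1$. Taking $R_t$ large activates the cap and permits any effective veto below one. The value one corresponds to $\epsilon_{\rm num}=0$.

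Except in Proposition 3(a), we take $x_0=0$ and a smooth bounded $f$ with $|f'|\le1$ everywhere and $f'=1$ on $[-3,3]$.

*Proof of Proposition 3.* (a) Let $f(x)=x^2/2$. Let $\hat g_t$ take the two values $\pm\sqrt{x_t^2+\sigma^2}$ with conditional mean $x_t$, so that its conditional variance is $\sigma^2$. Choose $u_t=-1$, $q_t=q$, and an active cap. Then $\mathcal A_t(v)=cv-r|v|$, and

$$
\mathbb E[x_{t+1}\mid\mathcal F_t]=\Psi_t(x_t),\qquad\Psi_t(x)=x-\eta_t\big(cx-r\sqrt{x^2+\sigma^2}\big).
$$

For $\eta(1+\rho)\le1$, the map $\Psi_t$ is convex and nondecreasing, and it fixes $x^\star=r\sigma/\sqrt\omega$. Start at $x_0=x^\star$. Jensen's inequality gives $\mathbb Ex_t\ge x^\star$ by induction. Hence $\mathbb Eg_t^2\ge(x^\star)^2$.

(b) If $\rho\le1$, take $u_t=-1$, an active cap, and $q_t=1-\rho\le q$. If $\rho>1$, take $q_t=0$ and $h_t=-1/\alpha$. In both cases $\mathcal A_t(1)=0$, so neither the iterate nor the memory changes.

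(c) Take $q_t=q$ and an active cap. Let $u_t=-1$ when $x_t<0$ and $u_t=1$ otherwise. The corresponding directions are $d_t=c-r<0$ and $d_t=c+r>0$, so $|x_t|\le(1+\rho)\eta\le3$ for small $\eta$. In both cases $d_t^2=2cd_t-\omega$. Averaging gives

$$
\|g^{\rm PAIN}\|_T^2=-\omega+\frac{2c(x_0-x_T)}{S_T}\longrightarrow-\omega.
$$

(d) Take $\hat g_t=0$, $u_t=1$, and $\alpha|h_t|\ge\rho$. The iterate stays at zero, $|e_t|=1$, and $g_t^{\rm PAIN}=1+\rho$. ∎

*Proof of Proposition 4.* In both instances, Assumption 1 holds with $\nu_t=\operatorname{dist}(\cdot,\mathcal X_t)$, $K=\mu=\gamma=1$, and $\kappa=0$. Also $G=m=1$. Fix $\Lambda=\max\{1,2L\}$ and $\delta=2\delta_\star=O(\eta)$, so that (7) holds for large $N$.

(a) Let $H_t(x)=a_t[-x]_+^2$, with $a_t=1$ for even $t$ and $a_t=1/2$ for odd $t$. The feasible set is always $[0,\infty)$, so $\mathcal W_T=0$ and (9) gives the stated rate.

With $y_t=2\alpha[-x_t]_+$, the direction is $d_t=1-\min\{a_ty_t,2\}$. The iterate decreases only when $x_t>-1/\alpha$ and increases only when $x_t<0$. It therefore stays in $[-5\eta,\eta]$, where $f'=1$. Moreover, $|y_{t+1}-y_t|\le|d_t|$.

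If $t$ is even and $|d_t|\le1/4$, then $y_t\le5/4$. It follows that $y_{t+1}\le3/2$ and $d_{t+1}\ge1/4$. Each pair of updates thus contains a residual of size at least $1/4$, which gives $\|g^{\rm PAIN}\|_T^2\ge1/32$.

The multiplier of $H_t$ is at most $\alpha$, so the regularized objectives are $(L+2\alpha)$-smooth, and $\eta(L+2\alpha)\le1$ for large $N$. Bound (1) therefore applies with $\bar v_T=0$ and forces $\mathcal V_T\ge S_T/128-\Delta_0$.

(b) Let $H_t(x)=[\ell_t-x]_+^2$, where $\ell_t=-2$ for $N$ updates, then $\ell_t=2$ for $N$ updates, and so on.

In the first phase, $d_t=1$ and the iterate moves from $0$ to $-1$. Since $f$ is $1$-Lipschitz, the proximal objective at distance $z$ from $x_t$ is at least $f(x_t)-z+\Lambda z^2/2$. This expression is minimized only at $z=1/\Lambda$, and the feasible point $x_t-1/\Lambda$ attains that minimum. Hence $\varepsilon_t=1$.

In the second phase, the cap is active and $d_t=-1$, so the iterate returns to zero. The violation is at least $2>\delta$, and $\varepsilon_t=|f'(x_t)|=1$.

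Each cycle adds $2$ to $S_T$ and at most $4$ to $\mathcal W_T$. ∎
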